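# HOW HIGH MUST A FINITE BARRIER BE? A SHARP THRESHOLD FOR LARGE-UPDATE INTERIOR-POINT ALGORITHMS IN SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The kernel functions of Bai, El Ghami and Roos and of Cho are finite at the boundary of the cone, and their analyses require a parameter to grow with the dimension $n$. We ask whether the algorithm itself requires this. After rescaling there is a single parameter $\sigma$. For semidefinite optimization with a fixed barrier update, a proximity threshold proportional to $n$, and exact or backtracking line search, the critical value is $\sigma=\log n+\log\log n+\mathcal O(1)$. Above it, the algorithm stops within $\mathcal O(\sigma\sqrt n\log\frac n\varepsilon)$ iterations. Below it, there are a problem and an admissible starting point for which the iterates converge to a non-optimal boundary point. With exact line search this can happen even from the central path, if $\sigma\le\log n-5\log\log n-\mathcal O(1)$. Linear optimization has no such threshold: with Armijo backtracking and a fraction-to-the-boundary rule, the algorithm terminates for every $\sigma\ge1$.

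**Key words:** *interior-point algorithm, finite barrier, kernel function, line search, jamming, semidefinite optimization*

**Mathematics Subject Classification:** *90C22, 90C51, 90C05*

---

## 1 Introduction

We study the semidefinite optimization (SDO) problem

$$\min\{C\bullet X: A_i\bullet X=b_i,\ 1\le i\le m,\ X\succeq0\}\tag{1.1}$$

together with its dual

$$\max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{1.2}$$

Linear optimization (LO) is the case in which all matrices are diagonal. General background can be found in [11].

Interior-point methods (IPMs) based on kernel functions [2, 9] normally use a barrier that is infinite on the boundary of the cone. Bai, El Ghami and Roos [1] showed that a finite barrier also gives an $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$ large-update method for LO. El Ghami, Roos and Steihaug [5] treated SDO, and Cho [4] extended the analysis to the family

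$$\psi_{q,\sigma}(t)=\frac{(\log q)(t^2-1)}2+\frac{q^{\sigma(1-t)}-1}{\sigma},\qquad q\ge e,\ \sigma\ge1.\tag{1.3}$$

These analyses all let $\sigma$ grow with $n$. In [4] it is assumed that $\sigma\ge1+2\log(1+L)$, where $L$ bounds the proximity function. For $q=e$, the height $\psi_{q,\sigma}(0)$ of the barrier is then at least of order $L^2/\log L$.

The question of this paper is whether such an assumption belongs to the analysis or to the algorithm. A line search keeps the iterates strictly feasible for any $\sigma$, so one might expect a low barrier to cost only time. We show that termination does survive in LO and can fail in SDO.

A rescaling reduces (1.3) to $q=e$. Let the update parameter $\theta$ be fixed, let the proximity threshold be $\tau=\nu n$ with $\nu>0$ fixed, and let $n$ be large. For a suitable constant $K$ we prove the following.

1. If $\sigma\ge\log n+\log\log n+K$, the algorithm with exact or backtracking line search solves every SDO problem satisfying the standard assumptions in $\mathcal O(\sigma\sqrt n\log\frac n\varepsilon)$ iterations.
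2. If $\sigma\le\log n+\log\log n-K$, there are a problem and an admissible starting point for which the iterates converge to a non-optimal boundary point. The same example defeats exact line search, backtracking and the ratio test.
3. If $\sigma\le\log n-5\log\log n-K$, exact line search can fail in this way even when started on the central path.
4. In LO, backtracking with a fraction-to-the-boundary rule terminates for every $\sigma\ge1$. No nondegeneracy is assumed.

The first statement is a modest sharpening of the sufficient condition of [4]. The other three are the main results. To our knowledge, no necessary condition on a finite barrier was known, nor any difference in convergence between LO and SDO for this algorithm.

The closest failure results concern affine scaling. Muramatsu [6] showed that the primal affine scaling algorithm can converge to a non-optimal point in SDO. Muramatsu and Vanderbei [7] showed the same for three primal-dual affine scaling directions, although the Nesterov–Todd (NT) direction converges on their example. The idea of trapping the iterates at the curved boundary of the cone comes from these papers. Here the direction is the NT direction, it includes a centering term, and the line searches decrease a proximity function at every step. The example of Wächter and Biegler [10] is of a different kind, being nonconvex and having infeasible iterates.

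Section 2 recalls the algorithm and Section 3 collects estimates for the kernel. Section 4 proves the sufficient condition, Section 5 constructs the counterexamples, and Section 6 treats LO.

Notation: $\mathbf S^n$ is the space of symmetric $n\times n$ matrices, with inner product $\bullet$ and Frobenius norm $\|\cdot\|$. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_n$, and scalar functions act on symmetric matrices through their eigenvalues. The identity is $\mathbf E$, or $\mathbf E_k$ when its order is $k$, and $\oplus$ is the block diagonal sum. For a vector $x$ and an index set $U$, $x_U$ is the corresponding subvector.

## 2 Preliminaries

The standard assumptions are that the $A_i$ are linearly independent and that (1.1) and (1.2) are strictly feasible. Let $(X,S)$ be a strictly feasible pair and let $\mu>0$. The NT scaling [8] is the matrix $D\succ0$ with $D^2SD^2=X$. Put

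$$V:=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad D_X:=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S:=\frac{D\Delta SD}{\sqrt\mu}.$$

The eigenvalues of $V$ are the square roots of those of $XS/\mu$. The pair is the $\mu$-center if $V=\mathbf E$.

For a kernel function $\psi$ we write

$$p:=-\psi',\qquad\Psi:=\mathbf{Tr}\,\psi(V),\qquad\delta:=\|p(V)\|.$$

Our $\delta$ is twice that of [4]. The search direction is the unique solution of

$$A_i\bullet\Delta X=0\ \ (1\le i\le m),\qquad\sum_{i=1}^m\Delta y_iA_i+\Delta S=0,\qquad D_X+D_S=p(V).\tag{2.1}$$

Since $D_X\bullet D_S=0$, we have $\|D_X-D_S\|=\delta$ and $\|D_X\|,\|D_S\|\le\delta$.

---

**Large-Update Algorithm**

```
Input: τ > 0, ε > 0, 0 < θ < 1, μ = 1, and a strictly feasible
       (X, y, S) with Ψ ≤ τ (an admissible starting point).
while nμ ≥ ε do
    μ := (1 − θ)μ
    while Ψ > τ do                          (inner loop)
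        solve (2.1) and choose a step size α
        (X, y, S) := (X, y, S) + α(ΔX, Δy, ΔS)
    end
end
```

---

Let $\alpha_{\max}\in(0,\infty]$ be the supremum of the step sizes that preserve strict feasibility. Let $V(\alpha)$ be the matrix $V$ after a step $\alpha<\alpha_{\max}$, and put $f(\alpha):=\Psi(V(\alpha))-\Psi(V)$. An *exact line search* takes a minimizer of $f$ on $(0,\alpha_{\max})$.

**Definition 2.1.** The algorithm *jams* if some inner loop never ends and its iterates converge to a pair $(X,S)$ with $X$ singular and $X\bullet S>0$.

When studying a single inner loop we divide $X$, $S$, $b$ and $C$ by $\sqrt\mu$, and so assume $\mu=1$.

## 3 Kernel Functions

The family (1.3) satisfies $\psi_{q,\sigma}=(\log q)\,\psi_{e,\sigma\log q}$. Hence a run with parameters $(q,\sigma,\tau)$ is a run with parameters $(e,\sigma\log q,\tau/\log q)$ whose step sizes are multiplied by $\log q$. From now on we take $q=e$, so that

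$$\psi(t)=\frac{t^2-1}2+\frac{e^{\sigma(1-t)}-1}\sigma,\qquad p(t)=e^{\sigma(1-t)}-t,\qquad\sigma\ge1.$$

We denote the height of the barrier and its slope at the boundary by

$$h:=\psi(0),\qquad H:=p(0)=e^\sigma.$$

**Lemma 3.1.** *For $t\ge0$ the following hold.*

*(i) $\frac12(t-1)^2\le\psi(t)\le\frac12p(t)^2$ and $\psi(t)\ge h-Ht$.*

*(ii) $-t\le p(t)\le He^{-\sigma t}$. Moreover, $p(t)\ge\frac25H$ if $t\le\frac1{2\sigma}$, and $p(t)\le1-t$ if $t\ge1$.*

*(iii) $h\ge1$ and $\frac{2H}{5\sigma}\le h\le\frac H\sigma$.*

*(iv) $\psi''(t+d)\le e^{\sigma|d|}\sigma(2+|p(t)|)$ for all real $d$.*

*Proof.* Part (i) follows from $\psi''\ge1$ and $\psi(1)=\psi'(1)=0$. Part (ii) is read off from $p$, using $He^{-1/2}-\frac12\ge\frac25H$. For (iii), note that $h\ge e-\frac32$ and $\sigma h/H=1-(1+\frac\sigma2)e^{-\sigma}$. For (iv), use $\psi''(t)=1+\sigma e^{\sigma(1-t)}$ and $e^{\sigma(1-t)}\le1+|p(t)|$. □

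**Lemma 3.2.** *If $\Psi(V)\le\tau$, then*

$$\Psi\big(V/\sqrt{1-\theta}\big)\le L:=\tau+\frac\theta{1-\theta}(n+2\tau).$$

*Proof.* The exponential term of $\psi$ is decreasing, and $t^2\le2+4\psi(t)$ by Lemma 3.1(i). So for $r\ge1$,

$$\psi(rt)\le\psi(t)+\tfrac12(r^2-1)t^2\le\psi(t)+(r^2-1)(1+2\psi(t)).$$

Take $r^2=1/(1-\theta)$ and sum over the eigenvalues. □

## 4 Complexity Results

We first need a descent estimate that remains valid arbitrarily close to the boundary. Define

$$\bar\alpha:=\frac{\min\{\lambda_1(V),1/\sigma\}}{4(2+\delta)}.$$

**Lemma 4.1.** *We have $\bar\alpha\le\alpha_{\max}/4$, and*

$$-\tfrac47\alpha\delta^2\le f(\alpha)\le-\tfrac14\alpha\delta^2,\qquad0\le\alpha\le\bar\alpha.$$

*Proof.* The first claim follows from $\alpha_{\max}\ge\lambda_1(V)/\delta$. Put $r:=\alpha\delta$, so that $r\le\frac14\min\{\lambda_1(V),1/\sigma\}$, and let

$$F:=V+\tfrac\alpha2p(V),\qquad G:=\tfrac\alpha2(D_X-D_S).$$

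The eigenvalues of $V(\alpha)^2$ are those of $(F+G)(F-G)$.

The inequality of Bhatia and Kittaneh [3] gives $\lambda_i(YZ)^{1/2}\le\lambda_i(\frac12(Y+Z))$ for all $Y,Z\succ0$ and all $i$. Apply it to $F\pm G$ and to their inverses. The harmonic mean of $F+G$ and $F-G$ is $F-GF^{-1}G$, so

$$\lambda_i(F-GF^{-1}G)\le\lambda_i(V(\alpha))\le\lambda_i(F).$$

Let $v_i$ be the eigenvalues of $V$. Those of $V(\alpha)$ can then be listed as $v_i+d_i$, where

$$d_i=\tfrac\alpha2p(v_i)-e_i,\qquad e_i\ge0,\qquad\sum_ie_i\le\frac{\|G\|^2}{\lambda_1(F)}\le\frac{r^2/4}{\frac78\lambda_1(V)}\le\frac r{14}.$$

In particular $\|d\|\le\frac47r\le\frac1{7\sigma}$. Convexity of $\psi$ gives $f(\alpha)\ge-\sum_ip(v_i)d_i\ge-\frac47r\delta$. Taylor's formula, Lemma 3.1(iv) and $\sigma(2+\delta)r\le\delta/4$ give

$$f(\alpha)\le-\frac{r\delta}2+\frac{r\delta}{14}+\frac{e^{1/7}}2\sigma(2+\delta)\frac{16r^2}{49}\le-\frac{r\delta}4.\qquad\square$$

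Fix $0<\omega\le\frac14$. We use two conditions on the step size:

- **(S1)** $\ \omega\bar\alpha\le\alpha<\alpha_{\max}$.
- **(S2)** $\ f(\alpha)\le-\frac\omega2\alpha\delta^2$ and $\alpha\le(1-\omega)\alpha_{\max}$.

Condition (S1) only says that the step is not very short. Since $f'(0)=-\frac12\delta^2$, condition (S2) is Armijo's condition together with a fraction-to-the-boundary rule. Lemma 4.1 shows that the usual rules are covered.

- *Backtracking*, which halves the trial step $\min\{1,(1-\omega)\alpha_{\max}\}$ until Armijo's condition holds, returns $\alpha\ge\bar\alpha/2$. It satisfies (S1) and (S2).
- *Exact line search* gives $f(\alpha)\le-\frac14\bar\alpha\delta^2$, and hence $\alpha\ge\frac7{16}\bar\alpha$. It satisfies (S1).
- *The ratio test* $\alpha=\min\{1,\gamma\alpha_{\max}\}$ with $\omega\le\gamma<1$ satisfies (S1). So does the default step of [4] when it is truncated by this test.

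**Theorem 4.2.** *Let $\tau\ge1$ and $h>L$. Suppose that each step either is exact or satisfies (S1) and (S2). Then every inner loop ends after at most*

$$\frac{80\,\sigma\sqrt L}{\omega^2(1-L/h)}$$

*iterations.*

*Proof.* The set $\{\Psi\le L\}$ is compact and, as $h>L$, it avoids the boundary. So exact steps exist. For both kinds of step, $f(\alpha)\le-\frac12\omega^2\bar\alpha\delta^2$, and thus $\Psi\le L$ throughout. Lemma 3.1 gives

$$\min\{\lambda_1(V),1/\sigma\}\ge\frac{h-L}H\ge\frac{2(1-L/h)}{5\sigma}.$$

It also gives $\delta\ge\sqrt{2\Psi}\ge\sqrt2$, so that $\delta^2/(2+\delta)\ge\frac12\sqrt\Psi$. Each step therefore lowers $\Psi$ by at least $\omega^2(1-L/h)\sqrt\Psi/(40\sigma)$. It lowers $\sqrt\Psi$ by at least $\omega^2(1-L/h)/(80\sigma)$. □

## 5 Jamming Results

In this section $\varepsilon$ is small enough for the algorithm to enter the inner loop under discussion. All our examples contain the pair of blocks

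$$\hat X=\begin{pmatrix}1&\xi\\ \xi&\zeta\end{pmatrix},\qquad\hat S=\begin{pmatrix}\zeta&-\xi\\ -\xi&1\end{pmatrix},\qquad v:=\sqrt{\zeta-\xi^2}.$$

Since $\hat X\hat S=v^2\mathbf E_2$, these blocks give $V$ the double eigenvalue $v$.

**Lemma 5.1.** *Consider an affine family of pairs $X=\hat X\oplus\mathrm{diag}(x_i)$, $S=\hat S\oplus\mathrm{diag}(s_i)$. Suppose that $\Delta X\bullet\Delta S'=0$ for any two increments $(\Delta X,\Delta S)$ and $(\Delta X',\Delta S')$ of the family. Then there is a problem (1.1), (1.2) whose linear constraints hold on the whole family. At a positive definite member, an increment is the search direction if*

$$\Delta\zeta-2\xi\Delta\xi=vp(v),\qquad s_i\Delta x_i+x_i\Delta s_i=v_ip(v_i),\quad v_i:=\sqrt{x_is_i}.$$

*In that case*

$$v(\alpha)^2=v^2+\alpha vp(v)-\alpha^2(\Delta\xi)^2.\tag{5.1}$$

*Proof.* Let the $A_i$ be a basis of the orthogonal complement of the increments $\Delta X$. Put $b_i:=A_i\bullet X$ and $C:=S$ for one member of the family. Then every increment satisfies the first two equations of (2.1).

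The third equation reads $\Delta X+D^2\Delta SD^2=Dp(V)D$. On the scalar blocks this is the stated condition. On the first block, $D^2=\hat X/v$. Differentiating $\hat X\hat S=v^2\mathbf E_2$ and multiplying on the right by $\hat X/v^2$ gives

$$\Delta\hat X+D^2\Delta\hat SD^2=(\Delta\zeta-2\xi\Delta\xi)\hat X/v^2,$$

while $Dp(V)D=p(v)\hat X/v$. Formula (5.1) follows by expanding $\zeta-\xi^2$. □

We call $\beta:=\alpha|\Delta\xi|$ the *displacement* of a step. In (5.1), the curvature of the boundary costs $\beta^2$. The barrier restores only $\alpha vp(v)$, and $vp(v)$ vanishes with $v$ because $p$ is bounded.

**Lemma 5.2.** *Let $0<\rho\le1$, $0\le\kappa\le\sigma$ and $|\Delta\xi|\ge2H/\rho$. Then every feasible step has $\beta\le2v$. If also $\beta\ge\rho v/(1+\kappa v)$, then*

$$v(\alpha)\le v-\frac{\rho\beta}{4(1+\kappa v)}.$$

*Hence consecutive steps of this kind, starting from $v^0$, have total displacement at most $4v^0(1+\kappa v^0)/\rho$. If there are infinitely many of them, then $v\to0$.*

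*Proof.* Put $\ell:=v/(1+\kappa v)$. Then $vp(v)\le Hve^{-\sigma v}\le H\ell$, and (5.1) gives

$$v(\alpha)^2\le v^2+\tfrac12\rho\ell\beta-\beta^2.$$

Positivity forces $\beta\le2v$. If $\beta\ge\rho\ell$, then $v(\alpha)^2\le v^2-\frac12\rho\ell\beta$, which implies the stated inequality. Summing it bounds $\sum\beta$, and hence also $\sum\ell$. □

In every example below, $\alpha_{\max}$ is a simple zero of the square of an eigenvalue of $V(\alpha)$. So $f'(\alpha)\to+\infty$ as $\alpha\uparrow\alpha_{\max}$, and exact steps exist.

Our first family has the affine parameters $x$, $\zeta$ and $u^2$. With $n=2+M+N$, it is

$$X=\hat X\oplus x\mathbf E_M\oplus u^2\mathbf E_N,\qquad S=\hat S\oplus x\mathbf E_M\oplus\mathbf E_N,\qquad\xi=\sqrt{M/2}\;x.\tag{5.2}$$

Here $\Delta X\bullet\Delta S'=-2\Delta\xi\Delta\xi'+M\Delta x\Delta x'=0$, so Lemma 5.1 applies. The eigenvalues of $V$ are $v$, $x$ and $u$, and they can take any positive values. The direction stays in the family and satisfies

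$$\Delta x=\tfrac12p(x),\qquad\Delta(u^2)=up(u),\qquad\Delta\xi=\sqrt{M/8}\;p(x).\tag{5.3}$$

**Theorem 5.3.** *Fix $\theta$, $\omega$ and $\nu>0$, and let $\tau=\nu n$. There is a constant $K=K(\theta,\omega,\nu)$ with the following properties.*

*(i) If $n\ge Kh$, there are a problem and an admissible starting point from which the algorithm jams for every choice of steps satisfying (S1).*

*(ii) If $n\ge KH^2$, the starting point can be taken to be the $1$-center.*

*Proof.* (i) Use (5.2) with $M+2=\lfloor\min\{\tau,n\}/(2h)\rfloor$. Then $N\ge n/2$. For large $K$, the integer $M$ is as large as we please and $Mh\ge\frac14\min\{\tau,n\}$.

Define $u^0>1$ by $N\psi(u^0)=\tau-(M+2)h$. Lemma 3.1(i) gives $u^0\le1+2\sqrt\nu$. Put $u^1:=u^0/\sqrt{1-\theta}$. We let the first inner loop begin at $(v,x,u)=(\eta,\eta,u^1)$, where $\eta>0$ is small. Before the update of $\mu$, this point has $\Psi\le(M+2)h+N\psi(u^0)=\tau$, so it is admissible.

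At $(0,0,u^1)$ we have $\Psi>\tau$. Choose a neighborhood $\mathcal U$ of this triple on which

$$\Psi>\tau,\qquad v,x\le\frac1{2\sigma},\qquad1\le u\le2u^1.$$

On $\mathcal U$ we have $\Delta\xi\ge\frac18\sqrt MH$ and $\delta^2\le(M+2)H^2+4n(u^1)^2$. Since $MH^2\ge Mh\ge\frac14\min\{\nu,1\}n$, it follows that $2+\delta\le K_1\sqrt MH$ for some $K_1=K_1(\theta,\nu)\ge1$.

Suppose the iterate lies in $\mathcal U$ and $v\le x$. Then $\lambda_1(V)=v$, and (S1) gives $\beta\ge\rho v$ with $\rho:=\omega/(32K_1)$. For large $K$ we also have $\Delta\xi\ge2H/\rho$. So Lemma 5.2 applies with $\kappa=0$. The step decreases $v$ and increases $x$, so the inequality $v\le x$ persists.

As long as this continues, $\sum\alpha\le\sum\beta\le4\eta/\rho$. By (5.3), if $\eta$ is small enough the iterates never leave $\mathcal U$. The inner loop is therefore infinite. The parameters converge because $\sum\beta<\infty$, and $v\to0$. In the limit $\hat X$ is singular and $X\bullet S\ge N>0$.

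(ii) Let $r:=(1-\theta)^{-j/2}$, where $j\ge1$ is the least integer with $\psi(r)>\nu$. From the $1$-center, the first nonempty inner loop begins with $V=r\mathbf E$. Choose $r'\in(1,r)$ with $\psi(r')>\nu$. Use (5.2) with $N=0$, and let this loop begin at $v=x=r$. The implied constants below depend only on $\theta,\omega,\nu$.

While $r'\le x\le r$ and $v\le r$, we have

$$\Psi\ge(n-2)\psi(r')>\tau,\qquad|\Delta\xi|=\Theta(\sqrt n),\qquad2+\delta=\mathcal O(\sqrt n).$$

Also $\min\{\lambda_1(V),1/\sigma\}\ge v/(1+\sigma v)$. By (S1) and $n\ge KH^2$, Lemma 5.2 applies with $\kappa=\sigma$ and a constant $\rho$, once $K$ is large. The total displacement is $\mathcal O(\sigma)$, so the total decrease of $x$ is $\mathcal O(\sigma/\sqrt n)=\mathcal O(K^{-1/2})$. For large $K$ this is less than $r-r'$, and the algorithm jams as in (i). □

For exact line search the constant can be made explicit.

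**Theorem 5.4.** *Let $n\ge5$, $0<\theta<1$ and $\tau>4h$. There are a problem and an admissible starting point from which the algorithm with exact line search jams.*

*Proof.* Use (5.2) with $M=2$. Define $u^0>1$ by $N\psi(u^0)=\tau-4h$, and choose $u^1$ and the starting point as in Theorem 5.3(i). Write $\beta=vt$.

Let $(v,x,u)\to(0,0,u^1)$. Then $\Delta\xi\to H/2$, so (5.1) becomes $v(\alpha)^2/v^2=1+(2+o(1))t-t^2$. The interval of feasible $t$ converges to $[0,1+\sqrt2]$. Uniformly on that interval,

$$\frac{f(\alpha)}v=-2H\Big(\gamma t+\frac{v(\alpha)}v-1\Big)+o(1),\qquad\gamma:=1+\frac{Np(u^1)^2}{2H^2}>1.$$

The function $\gamma t+\sqrt{1+2t-t^2}$ has a unique maximizer. There the square root equals $\sqrt{2/(1+\gamma^2)}<1$.

Hence there are $\chi<1$ and a neighborhood of $(0,0,u^1)$ on which $\Psi>\tau$ and every exact step has $v(\alpha)\le\chi v$ and $\beta\le3v$. The total displacement is at most $3\eta/(1-\chi)$. For small $\eta$ the iterates stay in this neighborhood and converge, with $v\to0$. □

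For $\sigma=1$ we have $4h=4e-6<5$, so jamming already occurs with $n=\tau=5$.

The starting points in Theorems 5.3(i) and 5.4 lie close to the boundary. We now show that exact line search can get there by itself, for nearly the same range of $\sigma$. Its first step pushes one group of eigenvalues far up the barrier. The barrier force on that group then traps the $2\times2$ block.

**Theorem 5.5.** *Fix $\theta$ and $\nu>0$, and let $\tau=\nu n$. There is a constant $K=K(\theta,\nu)$ such that, if $n\ge K\sigma^5H$, the algorithm with exact line search jams on some problem when started at the $1$-center.*

*Proof.* Take $r$ as in Theorem 5.3(ii). Choose an integer $k\ge3$ and a number $r'$ with

$$1<r'<r_1:=r\sqrt{1-2/k},\qquad\psi(r')>\nu.$$

For a small constant $\eta>0$, to be fixed below, put

$$M:=\lfloor\eta n/(\sigma H)\rfloor,\qquad N:=n-2-2(k^2+1)M.$$

If $\eta$ is small and $K$ is large, then $N\ge n/2$, $N\psi(r')>\tau$ and $M\ge\frac12\eta K\sigma^4$.

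*The problem.* The affine parameters are $x$, $T$, $\zeta$ and $u^2$. Put $\xi:=\sqrt M\,T$ and $Z:=r/k+k(r-x)$, and let

$$\begin{aligned}X&=\hat X\oplus(T+Z)\mathbf E_M\oplus(T-Z)\mathbf E_M\oplus x\mathbf E_{2k^2M}\oplus u^2\mathbf E_N,\\ S&=\hat S\oplus(T-Z)\mathbf E_M\oplus(T+Z)\mathbf E_M\oplus x\mathbf E_{2k^2M}\oplus\mathbf E_N.\end{aligned}$$

Lemma 5.1 applies, because

$$\Delta X\bullet\Delta S'=-2M\Delta T\Delta T'+2M(\Delta T\Delta T'-\Delta Z\Delta Z')+2k^2M\Delta x\Delta x'=0.$$

The eigenvalues of $V$ are $v$, $x$, $u$ and $z:=\sqrt{T^2-Z^2}$, the last with multiplicity $2M$. The direction has $\Delta x=\frac12p(x)$, $\Delta(u^2)=up(u)$ and

$$2T\Delta T=zp(z)-kZp(x).\tag{5.4}$$

Consequently,

$$z(\alpha)^2=z^2+\alpha zp(z)+\alpha^2\big((\Delta T)^2-(\Delta Z)^2\big).\tag{5.5}$$

The first nonempty inner loop begins at $v=x=u=z=r$. There $Z=r/k$ and $T=T_0:=r\sqrt{1+k^{-2}}$.

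*The first step.* By (5.4), $\Delta T=0$. Put $a:=-p(r)\in[r-1,r]$. Then

$$x(\alpha)=r-\tfrac12\alpha a,\qquad u(\alpha)^2=v(\alpha)^2=r^2-\alpha ra,\qquad z(\alpha)^2=r^2-\alpha ra-\tfrac14k^2\alpha^2a^2.$$

So $\alpha_{\max}$ is the zero of $z(\alpha)$ and is at most $2r/(ka)$. On $[0,\alpha_{\max})$ the eigenvalues $x,u,v$ stay in $[r_1,r]$.

Each of these $n-2M$ eigenvalues contributes $-\Theta(1)$ to $f'$. The other $2M$ contribute $2Mp(z)|z'|$ in total, where $ra\le2z|z'|\le(k+1)ra$. At the exact step $f'=0$, so the new value $z_1$ of $z$ satisfies

$$c_1\frac nM\le\frac{p(z_1)}{z_1}\le c_2\frac nM.$$

The constants $c_1,c_2>0$ depend only on $\theta$ and $\nu$.

The left inequality gives $z_1\le\eta/(c_1\sigma)$. Now fix $\eta$ so small that $z_1\le1/(4\sigma)$. Then $p(z_1)\ge\frac25H$, and the right inequality gives $z_1\ge\eta/(5c_2\sigma)$. Thus $z_1=\Theta(1/\sigma)$. From here on, implied constants depend only on $\theta$ and $\nu$.

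*A trapping region.* Let $\mathcal U$ be defined by

$$\tfrac12z_1\le z\le2z_1,\qquad r'\le x,u\le r,\qquad T_0\le T\le2T_0.$$

On $\mathcal U$ we have $\Psi>\tau$, $\frac25H\le p(z)\le H$ and $0<-kZp(x)=\mathcal O(1)$. Since $H/\sigma\ge e$, equation (5.4) gives

$$zp(z)=\Theta(H/\sigma),\qquad\Delta\xi=\sqrt M\Delta T=\Theta(\sqrt MH/\sigma).$$

For large $K$ this implies $\Delta\xi\ge4(H+r)$.

A step of displacement $\beta$ has $\alpha=\mathcal O(\beta/\sqrt M)$. It increases $T$ by $\beta/\sqrt M$ and decreases $x$ and $u^2$ by $\mathcal O(\alpha)$. So a total displacement of at most $10r$ changes each of $T$, $x$, $u^2$, $Z$ and $z^2$ by

$$\mathcal O(M^{-1/2})=\mathcal O(K^{-1/2}\sigma^{-2}).$$

For large $K$, such a displacement cannot take the iterates out of $\mathcal U$.

*The later steps.* Assume inductively that $v\le r$ and that the displacement so far is at most $8r$. By Lemma 5.2, feasible steps have $\beta\le2r$, so the whole feasible segment lies in $\mathcal U$. We claim that $f'<0$ whenever $\beta\le v/2$. There are three contributions to $f'$.

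- The eigenvalues $x$ and $u$ exceed $1$ and are decreasing, so they contribute negatively.
- Since $|p(v)|\le\Delta\xi/4$, equation (5.1) gives $\frac58v^2\le v(\alpha)^2\le\frac98v^2$ and $|v'(\alpha)|\le\Delta\xi$. So the $2\times2$ block contributes at most $2(H+2r)\Delta\xi=\mathcal O(\sqrt MH^2)$.
- Since $\alpha(\Delta Z)^2=\mathcal O(M^{-1/2})$, equation (5.5) gives $(z(\alpha)^2)'\ge\frac12zp(z)$ for large $K$. Hence $z'(\alpha)\ge H/40$, and these eigenvalues contribute at most $-MH^2/50$.

For large $K$ the third contribution outweighs the second, which proves the claim. The exact step therefore has $\beta\ge v/2$. Lemma 5.2 with $\rho=\frac12$ and $\kappa=0$ shows that $v$ decreases and that the total displacement remains at most $8r$. This completes the induction.

The iterates stay in $\mathcal U$ forever and converge, with $v\to0$ and $X\bullet S\ge N$. □

**Corollary 5.6.** *Fix $\theta$, $\omega$ and $\nu>0$, and let $\tau=\nu n$. There is a constant $K$ such that the following hold for all large $n$.*

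*(i) If $\sigma\ge\log n+\log\log n+K$, then exact line search and backtracking both terminate within $\mathcal O(\sigma\sqrt n\log\frac n\varepsilon)$ iterations, on every problem and from every admissible starting point.*

*(ii) If $1\le\sigma\le\log n+\log\log n-K$, then both jam on some problem from some admissible starting point.*

*(iii) If $1\le\sigma\le\log n-5\log\log n-K$, then exact line search jams on some problem from the $1$-center.*

*Proof.* The function $e^\sigma/\sigma$ increases for $\sigma\ge1$. By Lemma 3.1(iii), for large $n$ we have $h\ge\frac15e^Kn$ in case (i) and $h\le e^{-K}n$ in case (ii). In case (iii), $\sigma^5H\le e^{-K}n$. Moreover $L=\mathcal O(n)$, and there are at most $\lceil\frac1\theta\log\frac n\varepsilon\rceil$ inner loops. Now apply Theorems 4.2, 5.3(i) and 5.5, respectively. □

## 6 Linear Optimization

In LO the iterates are positive vectors $x$ and $s$, and $v_i=\sqrt{x_is_i}$. Differences of primal feasible vectors lie in a subspace $\mathcal L$, and differences of dual feasible vectors lie in $\mathcal L^\perp$. We show that here the height of the barrier has no effect on termination.

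**Theorem 6.1.** *Consider an LO problem, any $\sigma\ge1$ and any $\tau>0$. If the steps satisfy (S1) and (S2), then an inner loop started at any strictly feasible pair ends after finitely many iterations.*

*Proof.* Suppose not, and let $(x^k,s^k)$ be the iterates, with $\mu=1$. We often drop the index $k$ and mark the next iterate by $+$. Asymptotic notation refers to $k\to\infty$.

Since $\Psi$ decreases and exceeds $\tau$, the vectors $v^k$ are bounded and $\sqrt{2\tau}\le\delta\le\Lambda$ for some $\Lambda$. The iterates are bounded too, because

$$x^Ts^0+s^Tx^0=x^Ts+(x^0)^Ts^0.$$

Armijo's condition gives $\sum\alpha_k<\infty$, and then (S1) gives $\min_iv_i^k\to0$. Put $t_k:=\sum_{j\ge k}\alpha_j$.

The scaled directions $v_i\Delta x_i/x_i$ and $v_i\Delta s_i/s_i$ are at most $\Lambda$ in absolute value. Hence $|v_i^+-v_i|\le\Lambda\alpha$, and $v^k=v^*+\mathcal O(t_k)$ for some vector $v^*$. Let $I:=\{i:v_i^*=0\}$, which is nonempty, and let $J$ be its complement.

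For $i\in J$, each step multiplies $x_i$ and $s_i$ by $1+\mathcal O(\alpha)$. So these coordinates converge to positive limits $x_i^*$ and $s_i^*$, with error $\mathcal O(t_k)$.

For a nonempty set $U\subseteq I$, put

$$w_U:=\sum_{i\in U}v_i^2,\qquad G_U:=\sum_{i\in U}v_ip(v_i),\qquad g_U:=\Delta x_U^T\Delta s_U.$$

Since $p(0)>1$, for large $k$ we have

$$w_U^+=w_U+\alpha G_U+\alpha^2g_U,\qquad G_U\ge\sqrt{w_U},\qquad|g_U|\le\Lambda^2.\tag{6.1}$$

*Step 1: both $x_I$ and $s_I$ tend to zero.* Any two accumulation points $(\bar x,\bar s)$ and $(x',s')$ agree on $J$, and each is complementary on $I$. Orthogonality therefore gives

$$\bar x_I^Ts_I'+\bar s_I^Tx_I'=0.$$

Let $U$ be the set of $i\in I$ for which some accumulation point has $s_i>0$, and suppose that $U\ne\emptyset$. By the last identity, every accumulation point has $\bar x_U=0$. Averaging accumulation points gives a dual feasible $\tilde s$ with $\tilde s_U>0$ such that $s^k-\tilde s$ tends to zero outside $U$.

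Restriction of $\mathcal L^\perp$ to the coordinates outside $U$ is a linear map, and it has a bounded right inverse on its range. Hence

$$s^k=\tilde s+d^k+o(1),$$

where $d^k\in\mathcal L^\perp$ vanishes outside $U$. Every primal feasible $x\ge0$ has $x^Td^k=\bar x^Td^k=0$. So, uniformly in such $x$,

$$x_U^Ts_U^k=(1+o(1))\,x_U^T\tilde s_U.$$

Applying this to the four products formed from two consecutive iterates gives

$$\alpha^2g_U=(x^+-x)_U^T(s^+-s)_U=o(w_U+w_U^+).$$

If $w_U^+<w_U$, then (6.1) yields

$$\alpha\sqrt{w_U}<\alpha^2|g_U|\le\Lambda\alpha\sqrt{\alpha^2|g_U|}=o(\alpha\sqrt{w_U}),$$

which is impossible for large $k$. So the positive sequence $w_U$ is eventually nondecreasing. This contradicts $w_U\to0$.

Thus $U=\emptyset$, which means that $s_I\to0$. By symmetry $x_I\to0$. The iterates therefore converge to a feasible pair $(x^*,s^*)$ that vanishes on $I$.

*Step 2: the ratio $w_I/t$ is eventually nondecreasing.* We drop the subscript $I$ from $w$, $G$ and $g$. The inequality $w^+/t^+\ge w/t$ is clear if $w^+\ge w$, so suppose that $w^+<w$.

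By (S2), $x^+\ge\omega x$ and $s^+\ge\omega s$. Hence

$$w^+\ge\tfrac\omega2\big(x_I^Ts_I^++s_I^Tx_I^+\big)=\omega\big(w+\tfrac12\alpha G\big).$$

It follows that $\alpha=\mathcal O(\sqrt w)$ and $\sqrt w=\mathcal O(\sqrt{w^+})=\mathcal O(t^+)$. Since $t=t^++\alpha$, we also get $t=\mathcal O(t^+)$.

Consider the vectors

$$\hat x:=x-x^*+t\Delta x\in\mathcal L,\qquad\hat s:=s-s^*+t\Delta s\in\mathcal L^\perp.$$

For $i\in J$, summing the increments of $v_i^2$ over all later steps gives $(v_i^*)^2-v_i^2=tv_ip(v_i)+\mathcal O(t^2)$. Therefore

$$s_i\hat x_i+x_i\hat s_i=v_i^2-(v_i^*)^2+(x_i-x_i^*)(s_i-s_i^*)+tv_ip(v_i)=\mathcal O(t^2).$$

Now use $4x_is_i\hat x_i\hat s_i\le(s_i\hat x_i+x_i\hat s_i)^2$. For some constant $c$ we obtain

$$w+tG+t^2g=\hat x_I^T\hat s_I=-\hat x_J^T\hat s_J\ge-ct^4.$$

Substituting this lower bound for $g$ into (6.1) gives

$$w^+\ge\Big(1-\frac{\alpha^2}{t^2}\Big)w+\Big(1-\frac\alpha t\Big)\alpha G-c\alpha^2t^2\ge\frac{t^+}t\,w+\alpha\Big(\frac{t^+}t\sqrt w-c\alpha t^2\Big).$$

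The last bracket is positive for large $k$, because $t=\mathcal O(t^+)$, $\alpha=\mathcal O(\sqrt w)$ and $t\to0$. So again $w^+/t^+\ge w/t$.

The positive sequence $w/t$ is thus eventually nondecreasing. But $w=\mathcal O(t^2)$ and $t\to0$, a contradiction. □

**Remark 6.2.** Backtracking satisfies both (S1) and (S2). So for any fixed $\sigma$, any fixed $\theta$ and $\tau=\nu n$, one and the same algorithm terminates on every LO problem, yet in large dimension it jams on an SDO problem from the central path (Theorem 5.3(ii)). Theorem 6.1 gives no iteration bound, and it does not cover exact line search. We leave open whether a barrier of fixed height gives a polynomial bound for LO under backtracking.

## References

[1] Y.Q. Bai, M. El Ghami and C. Roos, A new efficient large-update primal-dual interior-point method based on a finite barrier, *SIAM J. Optim.* 13 (2003), 766–782.

[2] Y.Q. Bai, M. El Ghami and C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM J. Optim.* 15 (2004), 101–128.

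[3] R. Bhatia and F. Kittaneh, On the singular values of a product of operators, *SIAM J. Matrix Anal. Appl.* 11 (1990), 272–277.

[4] G.-M. Cho, Large-update primal-dual interior-point algorithm for semidefinite optimization, *Pac. J. Optim.* 11 (2015), 29–36.

[5] M. El Ghami, C. Roos and T. Steihaug, A generic primal-dual interior-point method for semidefinite optimization based on a new class of kernel functions, *Optim. Methods Softw.* 25 (2010), 387–403.

[6] M. Muramatsu, Affine scaling algorithm fails for semidefinite programming, *Math. Program.* 83 (1998), 393–406.

[7] M. Muramatsu and R.J. Vanderbei, Primal-dual affine-scaling algorithms fail for semidefinite programming, *Math. Oper. Res.* 24 (1999), 149–175.

[8] Y. Nesterov and M.J. Todd, Self-scaled barriers and interior-point methods for convex programming, *Math. Oper. Res.* 22 (1997), 1–42.

[9] J. Peng, C. Roos and T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, Princeton, 2002.

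[10] A. Wächter and L.T. Biegler, Failure of global convergence for a class of interior point methods for nonlinear programming, *Math. Program.* 88 (2000), 565–574.

[11] H. Wolkowicz, R. Saigal and L. Vandenberghe (eds.), *Handbook of Semidefinite Programming: Theory, Algorithms, and Applications*, Kluwer Academic Publishers, Boston, 2000.
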